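# Decoder-independent Generalization Analysis for VAEs: A Role of Latent Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a variational autoencoder (VAE) be learned from a number of samples that depends on its encoder and latent variables (LVs), but not on its decoder? We give a positive answer for encoders that admit a nearly tight evidence lower bound (ELBO) and whose encode–decode Markov chain mixes. The latent space may be discrete or continuous, and no regularity is required of the encoder, the decoder network, or the prior. The main step is a stability theorem: an encoder with a nearly tight ELBO determines the increments of its optimal decoder, even if the total ELBO error grows linearly with the dimension. This yields a density estimator whose Kullback–Leibler (KL) error, for a tight VAE on $\mathbb R^d$ with encoder class $\mathcal Q$, is $\tilde O((d+\log|\mathcal Q|)/n)$. We also prove two lower bounds. With deterministic LVs, exponentially many samples can be necessary even if the encoder is known. With stochastic LVs, the admissible ELBO error must decrease polynomially in the mixing time.

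## 1 Introduction

VAEs [1] and vector-quantized (VQ) VAEs [2] compress data into LVs with an encoder and generate data with a decoder. The decoder is often a very large network, so a guarantee that pays for its complexity says little about what the LVs contribute.

In classification, Sefidgaran et al. [3] obtained bounds that involve only the encoder and the LVs. For VAEs, most analyses either hold the decoder fixed [4] or pay for its dependence on the sample [5, 6]. Futami and Fujisawa [7] proposed that generalization and data generation in VQ-VAEs are governed by the encoder and the LVs alone. They left continuous LVs open. They also observed experimentally that the decoder's influence differs between stochastic and deterministic LVs, and left its explanation open.

The obstacle to such a theory is the size of the latent space. For $K$ codes, quantization theory gives decoder-independent errors of order $\sqrt{K/n}$ up to logarithms [8]. However, $K$ is exponential in the number of tokens and infinite for continuous LVs. Almost every test code is then absent from the training set, and an unrestricted decoder can behave arbitrarily on it.

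We show that the missing information can be read from the encoder. Suppose that some decoder and prior bring the ELBO within $\gamma$ nats per dimension of its best possible value. If $Z$ and $Z'$ are two encodings of one data point, the encoder alone determines the difference of their optimal reconstructions, up to errors that vanish with $\gamma$ (Theorem 1). The encoder may be any measurable conditional density.

Summing these differences along the encode–decode chain gives a generative model that contains no decoder network. If the chain mixes in $T$ steps, this model learns the data distribution with error

$$
\frac1d\,\mathbb E\,\mathrm{KL}(\mathcal D\|\hat p)=\tilde O\Big(\sqrt{T^3\gamma}+\frac1n\Big)+\frac{\log|\mathcal Q|}{nd}
$$

(Theorem 2). For noisy LVs that match a uniform or Gaussian prior, $T$ is logarithmic in the mutual information (MI) between the data and the LVs (Theorem 3).

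Finally, we show that neither hypothesis can be dropped. For a deterministic encoder, the sample size must be proportional to the number of codes (Theorem 4). For a stochastic encoder, an ELBO error of $T^{-2+o(1)}$ per dimension already defeats the guarantee (Theorem 5). This exponent matches our upper bound when the error is measured by scores.

## 2 Background

**Notations:** We write $h$ for differential entropy, $I$ for MI, and $\mathrm{TV}$ for total variation distance. The law of $Z$ is $P_Z$, and $P_{X|Z}$ is a conditional law. Absolutely continuous measures are identified with their densities. The letters $C$ and $c_0$ denote positive universal constants.

### 2.1 VAEs with discrete or continuous LVs

An encoder is a jointly measurable conditional density $q(z|x)$ on a standard Borel space $\mathcal Z$ with a $\sigma$-finite reference measure. This includes deterministic and softmax quantizers, Gaussian encoders, and flow or autoregressive encoders.

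A decoder is any measurable map $g:\mathcal Z\to\mathbb R^d$, and a prior is any distribution $\pi$ on $\mathcal Z$. The squared reconstruction loss corresponds to the likelihood $\mathcal N(g(z),\sigma^2I)$. We rescale the data so that $\sigma=1$.

**Assumption 1.** The data distribution $\mathcal D$ has a density $p$ with finite entropy, and $\mathbb E\|X\|^2\le Bd$ for a known $B\ge1$.

This assumption is in force throughout. We let $X\sim\mathcal D$, and let $Z,Z'$ be conditionally independent draws from $q(\cdot|X)$.

### 2.2 Test objective and ELBO deficit

The negative test ELBO is

$$
\mathcal L(q,g,\pi)=\mathbb E\Big[\tfrac12\|X-g(Z)\|^2+\mathrm{KL}(q(\cdot|X)\|\pi)\Big]+\tfrac d2\log(2\boldsymbol\pi),
$$

where $\boldsymbol\pi=3.14\ldots$ It satisfies

$$
\mathcal L(q,g,\pi)-h(X)=\mathrm{KL}(P_Z\|\pi)+\mathbb E\,\mathrm{KL}\big(P_{X|Z}\,\|\,\mathcal N(g(Z),I)\big).
$$

We define the **ELBO deficit** of an encoder, per dimension, by

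$$
\gamma(q)=\frac1d\Big(\inf_{g,\pi}\mathcal L(q,g,\pi)-h(X)\Big).
$$

The infimum is over all decoders and priors. It is attained at $\pi=P_Z$ and $g(z)=\mathbb E[X|Z=z]$. From now on, $g$ denotes this optimal decoder, which the learner does not know.

### 2.3 Limitation of the existing decoder-independent analysis

The generalization gap of an arbitrary trained decoder cannot be controlled by the encoder class. Let the data be uniform on $K$ orthonormal vectors, and use these vectors as the codebook of a fixed encoder. Consider a decoder that is exact on observed codes and returns a wrong vector on all other codes. Its gap is at least $2(1-n/K)$. The same is true, up to an arbitrarily small error, for a sufficiently sharp softmax.

For a single encoder, Theorem 4 of [7] asserts a gap of $O(n^{-1/2})$ for every $K$, so it cannot hold as stated. The reason is that the permutation prior also pays for the order of the codes. For a deterministic encoder, its KL term is the logarithm of a multinomial coefficient, which typically grows linearly in $n$. We use no result of [7].

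We therefore ask whether *some* learner can compete with all decoders while paying only for the encoder class.

## 3 Proposed analysis: recovering the decoder from the encoder

We first treat differentiable encoders (Section 3.1) and then remove all regularity (Section 3.2). The proofs are in Appendix B.

### 3.1 Update rules and the differentiable case

If $\gamma(q)=0$, then $q$ is the exact posterior, and Bayes' rule gives

$$
g(z')-g(z)=\nabla_x\log q(z'|x)-\nabla_x\log q(z|x).\tag{1}
$$

The prior and the data density have cancelled. We need a version of Eq. (1) that survives a positive deficit, and we allow it to use auxiliary randomness.

**Definition 1.** An *update rule* consists of a kernel $r(dH|x,z,z')$ and a map $D(H,x,z,z')\in\mathbb R^d$, both constructed without knowledge of $\mathcal D$. It is *$(c,v)$-accurate* for $\mathcal D$ if there is a kernel $r^*$, which may depend on $\mathcal D$, such that

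$$
\mathbb E\,\mathrm{KL}\big(r^*(\cdot|X,Z,Z')\,\|\,r(\cdot|X,Z,Z')\big)\le c,
\qquad
\mathbb E\|D-g(Z')+g(Z)\|^2\le v,
$$

where $H\sim r^*(\cdot|X,Z,Z')$ in the second expectation.

The learner always draws $H$ from $r$. The kernel $r^*$ appears only in the analysis, where using it costs $c$ nats of log-likelihood.

If $p$ and each $q(z|\cdot)$ are positive and continuously differentiable, define the **score deficit**

$$
\gamma_{\rm s}(q)=\frac1d\,\mathbb E\big\|\nabla_x\log p(X|Z)+X-g(Z)\big\|^2 .
$$

Otherwise, set $\gamma_{\rm s}(q)=\infty$.

**Lemma 1.** *If $\gamma_{\rm s}(q)<\infty$, the rule given by the right side of Eq. (1) is $(0,2d\gamma_{\rm s}(q))$-accurate, and $\gamma(q)\le\gamma_{\rm s}(q)/2$.*

The ELBO does not control $\gamma_{\rm s}$. An encoder with deficit $\gamma$ may be discontinuous. It may differ from the posterior by a factor $e^{\gamma d}$ at typical points, and it is unconstrained away from the data. A different rule is needed in this generality.

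### 3.2 Our update rule and result

For $\tau>0$ and $u\in\mathbb R^d$, let $m_\tau(u,z)$ be the mean of the probability density proportional to

$$
q(z|x)\exp\Big(-\frac{1+\tau}{2\tau}\|x\|^2+\frac{\langle u,x\rangle}{\tau}\Big).
$$

Put $A_\tau(u,z)=(m_\tau(u,z)-u)/\tau$, and put $A_\tau(u,z)=0$ if the mean is undefined.

Fix $a\in(0,1]$ and an integer $\ell\ge1$, and let $h_j=a2^{-j}$. Given $(x,z,z')$, the rule proceeds as follows.

1. Draw $\tau\sim\mathrm{Uniform}[a,2a]$ and $V_0\sim\mathcal N((1+\tau)x,\tau I)$. Set $D_0=0$.
2. For $j=1,\dots,\ell$, draw $V_j\sim\mathcal N(V_0+\tau D_{j-1}+h_jx,\ h_jI)$ and set
$$D_j=A_\tau(V_0,z')-A_{\tau+h_j}(V_j,z).$$
3. Return $D=D_\ell$, with $H=(\tau,V_0,\dots,V_\ell)$.

**Theorem 1.** *For every encoder $q$ and every $\mathcal D$ with $\gamma(q)\le a2^{-\ell}$, this rule is $(200\,a\ell d,\ 24\cdot2^{-\ell}d)$-accurate.*

**Explanation of Theorem 1:** Taking $a\asymp2^{-\ell}\asymp\sqrt\gamma$ makes both quantities $\tilde O(d\sqrt\gamma)$. The proof writes the smoothed score of $P_{X|Z,Z'}$ in two ways. One uses the decoder at $Z$ and the encoder at $Z'$, and the other exchanges their roles. Subtracting the two expressions leaves $g(Z')-g(Z)$.

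Both expressions must be evaluated at points that depend on the unknown decoder. This dependence has size $\tau$, while the smoothing noise has size $\sqrt\tau$, so the points can be guessed at a small KL cost. Each round of step 2 halves the bound on the squared error, which keeps the next guess cheap.

## 4 Decoder-independent analysis for data generation

We now turn update rules into a learning guarantee. The proofs are in Appendix C.

### 4.1 Latent mixing and our main result

The **encode–decode chain** is the stationary Markov chain

$$
Z_0\sim P_Z,\qquad X_t\sim P_{X|Z=Z_{t-1}},\qquad Z_t\sim q(\cdot|X_t).\tag{2}
$$

Let $\nu_z$ be the law of $X_T$ given $Z_0=z$. For independent $Z^1,\dots,Z^k\sim P_Z$, define

$$
\mathrm{mix}_q(T,k)=\mathbb E\,\mathrm{TV}\Big(\frac1k\sum_{j=1}^k\nu_{Z^j},\ \mathcal D\Big).
$$

For $k=1$, this is the usual mixing coefficient from a random start. Larger $k$ allows several modes between which the chain rarely moves.

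The learner cannot run Eq. (2). Given an update rule and a starting pair $(Z_0,Y_0)$, it can run

$$
X_t\sim\mathcal N(Y_{t-1},I),\qquad Z_t\sim q(\cdot|X_t),\qquad Y_t=Y_{t-1}+D(H_t,X_t,Z_{t-1},Z_t),\tag{3}
$$

with $H_t\sim r(\cdot|X_t,Z_{t-1},Z_t)$. The vector $Y_t$ stands in for $g(Z_t)$. Only the encoder and $k$ starting pairs remain to be learned, and our estimator averages over them with Bayesian weights.

**Theorem 2.** *Fix a finite encoder class $\mathcal Q$, integers $T\ge1$ and $1\le k\le n$, and $\varepsilon\in(0,1/2]$. There is an estimator $\hat p$, based on $2n$ samples, with the following property. Suppose that some $q\in\mathcal Q$ satisfies $\mathrm{mix}_q(T,k)\le\varepsilon$ and at least one of*

$$
\text{(a)}\ \ \gamma(q)\le\frac{\varepsilon^2}{T^3},\qquad\qquad \text{(b)}\ \ \gamma_{\rm s}(q)\le\frac{\varepsilon}{T^2}.
$$

*Then*

$$
\mathbb E\,\mathrm{KL}(\mathcal D\|\hat p)\le C\,d\Big(\varepsilon+\frac kn\Big)\log\frac{BT}{\varepsilon}+\frac{\log|\mathcal Q|}{n}.\tag{4}
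$$

**Explanation of Theorem 2:** Eq. (4) contains no complexity term for the decoder or the prior. It also contains neither the number of codes nor the latent dimension. For an encoder with $d_\phi$ parameters of fixed precision, $\log|\mathcal Q|=O(d_\phi)$. When $k=1$, an error of $\tilde O(\varepsilon)$ nats per dimension therefore needs only $O((1+d_\phi/d)/\varepsilon)$ samples.

For a tight VAE, that is, $\gamma(q)=0$, take $k=1$ and $\varepsilon=1/n$ with $n\ge2$. Any $T$ with $\mathrm{mix}_q(T,1)\le1/n$ gives

$$
\mathbb E\,\mathrm{KL}(\mathcal D\|\hat p)\le\frac{Cd\log(BTn)+\log|\mathcal Q|}{n}.
$$

The mixing time now enters only through its logarithm. Pinsker's inequality gives the corresponding guarantee for generated samples in total variation.

For example, let the data come from a standard Gaussian prior and any $\Lambda$-Lipschitz nonlinear decoder, and let $q$ be the posterior. Then $\gamma(q)=0$, and $T=O((1+\Lambda^2)\log(Bdn))$ suffices (Appendix C.3).

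**Remark 1.** The estimator has the form $\hat p=\hat\pi*\mathcal N(0,I)$. It is thus a VAE with prior $\hat\pi$ and the identity decoder. With its own posterior as encoder, its test objective is $h(X)+\mathrm{KL}(\mathcal D\|\hat p)$. Every VAE has $\mathcal L\ge h(X)$, so Eq. (4) also bounds the excess of reconstruction loss plus KL regularizer over that of every VAE.

### 4.2 Mixing bound based on latent noise

Mixing can be certified from the LVs alone. We say that $q$ has *noise level* $\lambda\in(0,1)$ if it first computes an arbitrary, possibly random, code $U$ from $X$ and then applies one of the following channels.

- **Discrete LVs:** $U$ is a sequence of tokens. Each is independently replaced by a uniform token with probability $\lambda$. Let $\pi_0$ be uniform.
- **Continuous LVs:** $Z=\sqrt{1-\lambda}\,U+\sqrt\lambda\,\xi$, where $\xi$ is standard Gaussian. Let $\pi_0=\mathcal N(0,I)$.

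The softmax quantizer of [7], with inverse temperature $\beta$ and latent diameter $\Delta_z$, has noise level $e^{-\beta\Delta_z^2}$.

Write $R=I(X;Z)$ and $\kappa=\mathrm{KL}(P_U\|\pi_0)$. Both channels are injective on distributions, so $\kappa=0$ whenever $P_Z=\pi_0$.

**Theorem 3.** *Let $q$ have noise level $\lambda$, let $\varepsilon\in(0,1/2]$, and let $T\ge1+\lambda^{-1}\log(1+R/\varepsilon^2)$. If $\kappa\le\lambda\varepsilon^2$, then $\mathrm{mix}_q(T,1)\le\varepsilon$. In general, $\mathrm{mix}_q(T,k)\le\varepsilon$ whenever $\log k\ge(4+2\kappa/\lambda)/\varepsilon$.*

The KL regularizer of a VAE is the sum of the MI and a marginal mismatch [9]. These play different roles here. The MI enters $T$ logarithmically, whereas the mismatch, measured before the noise, enters our bound on $k$ exponentially.

## 5 Lower bounds

In both results below, the encoder is known to the learner, so $\log|\mathcal Q|=0$. The proofs are in Appendix D.

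**Theorem 4 (deterministic LVs).** *Let $1\le b\le d/2$, $K=2^b$, and $A\ge1$. Let the encoder return the signs of the first $b$ coordinates. There is a finite family of distributions, each with uniform $P_Z$, $\gamma(q)\le e^{-A^2/2}$, and $B=2A^2+2$, such that every estimator based on $n$ samples satisfies*

$$
\max_{\mathcal D}\ \mathbb E\,\mathrm{KL}(\mathcal D\|\hat p)\ge c_0\,d\,\min\{1,K/n\}.
$$

**Comparison with Theorem 2:** Consider $b=\lfloor d/2\rfloor$ binary tokens that match the uniform prior, with a sufficiently small deficit. If the tokens are deterministic, a small constant error per dimension can require $2^{\Omega(d)}$ samples. If they have a fixed positive noise level, Theorems 2 and 3 give a sample size logarithmic in $B\log d$.

**Theorem 5 (dependence on the mixing time).** *Let $b\ge2$, let $d$ be a multiple of $2b$, and let $s\ge1$. Take $q(\cdot|x)=\mathcal N(x,I)$. There is a finite family of distributions with $B=2s$, each satisfying*

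$$
\gamma_{\rm s}(q)\le\frac{Cb^9}{s^2},\qquad \mathrm{mix}_q(T,1)\le\varepsilon\quad\text{for all }\varepsilon\in(0,1/2],\ \ T\ge Csb^4\log\frac{ds}{\varepsilon},
$$

*such that every estimator based on at most $2^{b-1}$ samples has $\max_{\mathcal D}\mathbb E\,\mathrm{KL}(\mathcal D\|\hat p)\ge c_0d$.*

Choose $s=2^b$, $d=2b$, $\varepsilon=b^{-2}$, $2n=2^{b-1}$, and the smallest permitted $T$. As $b\to\infty$, we have $\gamma\le\gamma_{\rm s}\le T^{-2+o(1)}$, and the right side of Eq. (4) with $k=1$ is $o(d)$. Yet every estimator has worst-case error at least $c_0d$. Hence the exponent $2$ in condition (b) is optimal, and the best exponent in condition (a) lies in $[2,3]$.

## 6 Conclusion and limitations

Decoder-independent learning is possible with continuous LVs and with exponentially many codes. An encoder with a small ELBO deficit determines the decoder's increments between codes that share a data point. Mixing connects these increments across the latent space. Deterministic LVs provide no such connections, and a separate reconstruction may have to be learned for each code.

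**Limitation:** The guarantee concerns our estimator, which we do not claim is computationally efficient. It requires a small deficit, which trained VAEs need not have. For exponential-family encoders, zero deficit forces a restrictive model [10], so the result is most informative for more expressive encoders. When the right side of Eq. (4) is small per dimension but large in total, it controls test likelihood and does not imply closeness in total variation. The exact exponent in condition (a) remains open.

## A Additional discussion and related work

### A.1 Related work

Eq. (1) is an instance of the classical compatibility condition for two conditional distributions [11]. Shekhovtsov et al. [10] use compatibility to characterize tight VAEs with exponential-family encoders. Their stability theorem assumes finite spaces and probabilities bounded from below. Theorem 1 needs none of these assumptions and allows a total deficit proportional to $d$. Pareek and Risteski [12] study the opposite direction, constructing an encoder from a decoder.

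Generation by an encode–decode chain appears in [13], where the decoder is learned. Koehler et al. [14] analyze approximate Markov chains started at data points. We follow them in comparing path laws under a stationary start. They assume an estimate of the score or of the transition probabilities, whereas Eq. (3) builds the transitions from the encoder.

Several further tools are borrowed. The variance calculation in Lemma 3 is the standard one for antisymmetric functionals of reversible chains [15]. The aggregation step is the progressive mixture rule [16, 17]. The bound for $k>1$ in Theorem 3 is a soft-covering argument [18].

### A.2 Comparison with existing bounds

The data generation bound in Theorem 5 of [7] contains $4\Delta\sqrt{2\,\mathrm{KL}}$, where $\Delta$ bounds the squared diameter and $\mathrm{KL}$ is the average regularizer. This term exceeds the trivial bound $\Delta$ once the regularizer exceeds $1/32$ nats. Theorems 2 and 3 allow a regularizer of order $d$. In exchange, they assume a small deficit and mixing, which Section 5 shows cannot be omitted.

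## B Proofs for Section 3

For a probability measure $\mu$ on $\mathbb R^d$, write $\mu_\tau=\mu*\mathcal N(0,\tau I)$. We use the following standard facts for measures with finite second moments. All $\zeta$ and $\xi$ variables are independent standard Gaussians.

**(F1)** Let $W\sim\mu$, $W^\tau=W+\sqrt\tau\zeta$, and $W^{\tau+h}=W^\tau+\sqrt h\zeta'$. Then

$$
\nabla\log\mu_\tau(u)=\frac{\mathbb E[W|W^\tau=u]-u}{\tau},\qquad
\nabla\log\mu_{\tau+h}(W^{\tau+h})=\mathbb E[\nabla\log\mu_\tau(W^\tau)\,|\,W^{\tau+h}].
$$

The second identity also holds at $\tau=0$ if $\mu$ has a smooth density with finite Fisher information.

**(F2)** If $h(\mu)$ is finite, then $h(\mu_\tau)-h(\mu)=\frac12\int_0^\tau\mathbb E_{\mu_t}\|\nabla\log\mu_t\|^2dt$ (de Bruijn's identity [19]).

**(F3)** $\int_0^\infty\mathbb E_{\mu_\tau}\|\nabla\log\mu_\tau-\nabla\log\nu_\tau\|^2d\tau\le2\,\mathrm{KL}(\mu\|\nu)$ [20].

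**(F4)** A positive $C^1$ density $\mu$ satisfies $\mathrm{KL}(\mu\|\mathcal N(y,I))\le\frac12\mathbb E_{W\sim\mu}\|\nabla\log\mu(W)+W-y\|^2$ (the Gaussian log-Sobolev inequality [21]).

**(F5)** If $\mu$ is a $\Lambda$-Lipschitz image of a standard Gaussian, then $\mathrm{KL}(\nu_1\|\mu_1)\le\frac{\Lambda^2}{1+\Lambda^2}\mathrm{KL}(\nu\|\mu)$. This follows by integrating the log-Sobolev inequality for $\mu_t$, whose constant is at most $\Lambda^2+t$, as in [22].

Put $\Gamma=d\gamma(q)$ and $M=\mathbb E\|X-g(Z)\|^2$. The Donsker–Varadhan inequality gives $M/4\le\Gamma+\frac d2\log2$. Together with the definition of $\Gamma$, this yields

$$
h(X|Z)=\tfrac d2\log(2\boldsymbol\pi)+\tfrac M2-\Gamma,\qquad\quad M\le4d\ \text{ if }\Gamma\le d/2.\tag{5}
$$

### B.1 Proof of Lemma 1

Let $w(x,z)=\nabla_x\log p(x|z)+x-g(z)$. By Bayes' rule,

$$
\nabla_x\log q(z|x)=w(x,z)+g(z)-x-\nabla\log p(x).
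$$

The error of the rule is therefore $w(X,Z')-w(X,Z)$. Since $Z$ and $Z'$ are i.i.d. given $X$, its second moment is at most $2\mathbb E\|w(X,Z)\|^2=2d\gamma_{\rm s}(q)$. The second claim is (F4), applied conditionally on $Z$. ∎

### B.2 Fisher information given two codes

Let $X^\tau=X+\sqrt\tau\zeta$. Let $s_\tau$ be the score of the law of $X^\tau$ given $(Z,Z')$, evaluated at $X^\tau$. Put $F(\tau)=\mathbb E\|s_\tau\|^2$. If $X^{\tau+h}=X^\tau+\sqrt h\zeta'$, then (F1) gives

$$
\mathbb E\|s_\tau-s_{\tau+h}\|^2=F(\tau)-F(\tau+h).\tag{6}
$$

In particular, $F$ is nonincreasing.

**Lemma 2.** *If $\Gamma<\infty$, then $F(\tau)\le2d+4\Gamma/\tau$.*

*Proof.* For $W\in\{X,X^\tau\}$, the chain rule gives

$$
h(W|Z,Z')=2h(W|Z)-h(W)+I(Z;Z')-I(Z;Z'|W).
$$

All terms are finite by Eq. (5) and $I(Z;Z')\le I(X;Z)<\infty$. We have $I(Z;Z'|X)=0$ and $h(X^\tau)\ge h(X)$. Hence

$$
h(X^\tau|Z,Z')-h(X|Z,Z')\le2\big(h(X^\tau|Z)-h(X|Z)\big).
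$$

Bounding entropy by cross-entropy against $\mathcal N(g(Z),I)$ gives $h(X^\tau|Z)\le\frac d2\log(2\boldsymbol\pi)+\frac12(M+\tau d)$. By Eq. (5), the right side of the last display is at most $\tau d+2\Gamma$. By (F2) and the monotonicity of $F$, its left side is at least $\tau F(\tau)/2$. ∎

### B.3 Proof of Theorem 1

The hypothesis gives $\Gamma/a\le2^{-\ell}d\le d/2$. Thus $M\le4d$ and $F(a)\le4d$. Write $G=g(Z')-g(Z)$.

**Two expressions for the score.** The law of $(Z,X,Z')$ has KL divergence exactly $\Gamma$ from

$$
P_Z(dz)\,\mathcal N(dx;g(z),I)\,q(dz'|x).
$$

Under this reference law, the conditional density of $X$ given $(z,z')$ is

$$
\rho^{z,z'}(x)\propto\mathcal N(x;g(z),I)\,q(z'|x).
$$

It is well defined and has a finite second moment for almost every $(z,z')$ under the reference law. The same holds under the true law by absolute continuity. The chain rule gives $\mathbb E\,\mathrm{KL}(P_{X|Z,Z'}\|\rho^{Z,Z'})\le\Gamma$.

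As a function of $x$, the product $\rho^{z,z'}(x)\,\mathcal N(u;x,\tau I)$ is proportional to the density that defines $m_\tau(u+\tau g(z),z')$. So (F1) gives

$$
\nabla\log\rho^{z,z'}_\tau(u)=A_\tau(u+\tau g(z),z')+g(z).
$$

Define the residuals

$$
E_\tau=A_\tau(X^\tau+\tau g(Z),Z')+g(Z)-s_\tau,\qquad
E'_\tau=A_\tau(X^\tau+\tau g(Z'),Z)+g(Z')-s_\tau .
$$

Apply (F3) conditionally on $(Z,Z')$, and use the symmetry between $Z$ and $Z'$. We obtain

$$
\int_0^\infty\mathbb E\|E_\tau\|^2d\tau=\int_0^\infty\mathbb E\|E'_\tau\|^2d\tau\le2\Gamma.\tag{7}
$$

**The kernel $r^*$.** Draw $\tau\sim\mathrm{Uniform}[a,2a]$. Set $X^\tau=X+\sqrt\tau\zeta_0$ and $X^{\tau+h_j}=X^\tau+\sqrt{h_j}\,\zeta_j$. Define

$$
V_0=X^\tau+\tau g(Z),\qquad V_j=X^{\tau+h_j}+(\tau+h_j)g(Z').
$$

Equivalently,

$$
V_j=V_0+\tau G+h_jg(Z')+\sqrt{h_j}\,\zeta_j.\tag{8}
$$

All remaining expectations are under this kernel.

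**Bounding the error.** For $j\ge1$,

$$
D_j-G=E_\tau-E'_{\tau+h_j}+(s_\tau-s_{\tau+h_j}).
$$

Both $\tau$ and $\tau+h_j$ have density at most $1/a$. By Eq. (7), each of the first two terms has second moment at most $2\Gamma/a$. By Eq. (6), the third has second moment

$$
\frac1a\int_a^{2a}\big(F(t)-F(t+h_j)\big)dt\le\frac1a\int_a^{a+h_j}F(t)\,dt\le4\cdot2^{-j}d.
$$

Therefore, for $1\le j\le\ell$,

$$
\mathbb E\|D_j-G\|^2\le3\big(4\Gamma/a+4\cdot2^{-j}d\big)\le24\cdot2^{-j}d.\tag{9}
$$

The final bound also holds at $j=0$, because $\mathbb E\|G\|^2\le4M\le16d$. Taking $j=\ell$ proves the claimed error.

**Bounding the KL cost.** We apply the chain rule to $(\tau,V_0,\dots,V_\ell)$. The law of $\tau$ is the same under $r$ and $r^*$. Each later step compares two Gaussians with equal covariance.

The step $V_0$ contributes $\frac12\mathbb E[\tau\|g(Z)-X\|^2]\le4ad$. By Eqs. (8) and (9), the step $V_j$ contributes

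$$
\frac{\mathbb E\|\tau(G-D_{j-1})+h_j(g(Z')-X)\|^2}{2h_j}
\le\frac{4a^2\cdot48\cdot2^{-j}d}{a2^{-j}}+h_jM\le192ad+4a2^{-j}d.
$$

The sum is at most $192a\ell d+8ad\le200a\ell d$. ∎

## C Proofs for Section 4

### C.1 Simulating the encode–decode chain

We first symmetrize each update rule by adding a fair coin to $H$, under both $r$ and $r^*$. On heads, the rule is unchanged. On tails, it is applied to $(x,z',z)$ and its output is negated.

Since $(X,Z,Z')$ and $(X,Z',Z)$ have the same law, this preserves $(c,v)$-accuracy. Under $r^*$, the error $e=D-g(Z')+g(Z)$ now satisfies

$$
(Z,Z',e)\overset{\rm law}{=}(Z',Z,-e).\tag{10}
$$

Let $\mu_{z,y}$ be the law of $X_T$ in Eq. (3), run with the symmetrized rule from $(Z_0,Y_0)=(z,y)$.

**Lemma 3.** *Let the rule be $(c,v)$-accurate. Let $Z_0\sim P_Z$ and $Y_0=g(Z_0)+\sqrt\eta\,\xi$ with $\eta>0$. Then*

$$
\mathbb E\,\mathrm{KL}(\nu_{Z_0}\|\mu_{Z_0,Y_0})\le T\Big(\Gamma+c+\frac{\eta d}2\Big)+\frac{T^2v}4 .
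$$

*Proof.* Run the true chain (2), draw $H_t\sim r^*(\cdot|X_t,Z_{t-1},Z_t)$, and define $Y_t$ by the recursion in Eq. (3). Then

$$
Y_t-g(Z_t)=\sqrt\eta\,\xi+e_1+\dots+e_t,
$$

where $e_t$ is the error at step $t$. Each $(Z_{t-1},Z_t,e_t)$ has the law of $(Z,Z',e)$. The rule does not read $Y_{t-1}$, so these errors are independent of $\xi$.

Let $\mathsf K$ be the transition operator of $(Z_t)$ on $L^2(P_Z;\mathbb R^d)$. It is self-adjoint. It is also positive semidefinite, because $\langle f,\mathsf Kf\rangle=\mathbb E\|\mathbb E[f(Z)|X]\|^2$.

Put $f(z)=\mathbb E[e|Z=z]$. By Eq. (10), $\mathbb E[e_i|Z_i]=-f(Z_i)$. For $i<j$, the Markov property then gives

$$
\mathbb E\langle e_i,e_j\rangle=-\langle f,\mathsf K^{j-i-1}f\rangle\le0.
$$

Hence $\mathbb E\|Y_t-g(Z_t)\|^2\le\eta d+tv$.

Now compare this path law with that of Eq. (3), conditionally on $(Z_0,Y_0)$. Since $g$ is the conditional mean, the step $X_t$ contributes

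$$
\mathbb E\,\mathrm{KL}\big(P_{X|Z=Z_{t-1}}\|\mathcal N(Y_{t-1},I)\big)=\Gamma+\tfrac12\mathbb E\|Y_{t-1}-g(Z_{t-1})\|^2.
$$

The step $Z_t$ contributes zero, and $H_t$ contributes at most $c$. Sum over $t\le T$ and apply data processing to $X_T$. ∎

### C.2 Proof of Theorem 2

The mixing hypothesis is stated in total variation. We convert it to a KL bound by adding a wide Gaussian component, $p_0=\mathcal N(0,(B/\varepsilon)I)$.

**Lemma 4.** *For probability densities $\mu,\nu$ and $\delta=\mathrm{TV}(p,\nu)$,*

$$
\mathrm{KL}\big(p\,\|\,(1-\varepsilon)\mu+\varepsilon p_0\big)\le\mathrm{KL}(\nu\|\mu)+\Gamma+C(\delta+\varepsilon)\,d\log\frac B\varepsilon .
$$

*Proof.* For nonnegative integrable functions, write $\mathsf D(f,f')=\int f\log(f/f')$. Suppose that $u,w$ are probability densities, $0\le f\le u$, and $\int f=1-t$. Then

$$
\mathsf D(f,w)\le\mathrm{KL}(u\|w)+t\log(1/t).\tag{11}
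$$

Indeed, $\mathsf D(f,w)+\mathsf D(u-f,w)\le\mathsf D(u,w)$, and Jensen's inequality gives $\mathsf D(u-f,w)\ge t\log t$.

Let $f=\min\{p,\nu\}$, which has mass $1-\delta$. By the log-sum inequality, the divergence in the lemma is at most

$$
\mathsf D(f,(1-\varepsilon)\mu)+\mathsf D(p-f,\varepsilon p_0).
$$

By Eq. (11), the first term is at most $\mathrm{KL}(\nu\|\mu)+\delta\log(1/\delta)+2\varepsilon$. Also, $\delta\log(1/\delta)\le\delta\log(1/\varepsilon)+\varepsilon$.

For the second term, let $w(x)=\mathbb E\,\mathcal N(x;g(Z),I)$. Convexity gives $\mathrm{KL}(p\|w)\le\Gamma$, so Eq. (11) gives $\mathsf D(p-f,w)\le\Gamma+\delta$. Since $w\le(2\boldsymbol\pi)^{-d/2}$,

$$
\log\frac{w(x)}{\varepsilon p_0(x)}\le\log\frac1\varepsilon+\frac d2\log\frac B\varepsilon+\frac{\varepsilon\|x\|^2}{2B}.
$$

Its integral against $p-f$ is at most $\delta\log(1/\varepsilon)+\frac{\delta d}2\log(B/\varepsilon)+\frac{\varepsilon d}2$. Add these bounds and use $\log(B/\varepsilon)\ge\log2$. ∎

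**Choice of parameters.** Set

$$
a=\eta=\varepsilon/T,\qquad\ell=\lfloor\log_2(T^2/\varepsilon)\rfloor\ge1,\qquad L=\log(BT/\varepsilon).
$$

Then $\varepsilon/T^2\le2^{-\ell}<2\varepsilon/T^2$.

- In case (a), $\gamma(q)\le a2^{-\ell}$. Theorem 1 gives $Tc\le200\varepsilon\ell d$ and $T^2v\le48\varepsilon d$.
- In case (b), Lemma 1 gives $c=0$ and $T^2v\le2\varepsilon d$.

In both cases $T\Gamma\le\varepsilon d$, so $M\le4d$. Lemma 3 yields

$$
\mathbb E\,\mathrm{KL}(\nu_{Z_0}\|\mu_{Z_0,Y_0})\le C\varepsilon dL.\tag{12}
$$

**The estimator.** An index $\omega$ consists of an encoder in $\mathcal Q$, one of the two rules, and $k$ starting pairs $(z^j,y^j)$. The rule in Eq. (1) returns zero wherever its gradients are undefined. Set

$$
p_\omega=\frac{1-\varepsilon}k\sum_{j=1}^k\mu_{z^j,y^j}+\varepsilon p_0 .
$$

Let $S_1,\dots,S_{2n}$ be the sample. Its first half defines a prior $\Pi$ on $\omega$. Choose the encoder $q$ and the rule uniformly, and independently draw $z^j\sim q(\cdot|S_j)$ and $y^j\sim\mathcal N(S_j,I)$ for $j\le k$.

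Let $\hat p_i$ be the posterior predictive density after $i$ points of the second half, and set $\hat p=\frac1{n+1}\sum_{i=0}^n\hat p_i$. Every $p_\omega$ is a mixture of Gaussians with covariance $I$. Hence so is $\hat p$, as stated in Remark 1.

**Risk bound.** Condition on the first half. Convexity and the chain rule give

$$
(n+1)\,\mathbb E\,\mathrm{KL}(\mathcal D\|\hat p)\le\mathrm{KL}\Big(\mathcal D^{\otimes(n+1)}\,\Big\|\int p_\omega^{\otimes(n+1)}d\Pi\Big).
$$

By the Donsker–Varadhan inequality, every distribution $\Pi'$ on $\omega$ therefore satisfies

$$
\mathbb E\,\mathrm{KL}(\mathcal D\|\hat p)\le\int\mathrm{KL}(\mathcal D\|p_\omega)\,d\Pi'+\frac{\mathrm{KL}(\Pi'\|\Pi)}{n+1}.\tag{13}
$$

Let $\Pi'$ select the encoder in the hypothesis and the corresponding rule. It then draws $z^j\sim q(\cdot|S_j)$ and $y^j\sim\mathcal N(g(z^j),\eta I)$. Averaging over the first half gives

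$$
\mathbb E\,\mathrm{KL}(\Pi'\|\Pi)\le\log(2|\mathcal Q|)+\frac k2\Big(M+d\log\frac1\eta\Big)\le\log|\mathcal Q|+CkdL .
$$

After this averaging, the pairs $(z^j,y^j)$ are independent copies of $(Z_0,Y_0)$. Apply Lemma 4 with

$$
\nu=\frac1k\sum_j\nu_{z^j},\qquad\mu=\frac1k\sum_j\mu_{z^j,y^j}.
$$

The mixing hypothesis gives $\mathbb E\delta\le\varepsilon$. Joint convexity and Eq. (12) give $\mathbb E\,\mathrm{KL}(\nu\|\mu)\le C\varepsilon dL$. Thus the first term of Eq. (13) has expectation at most $C\varepsilon dL$, which proves Eq. (4). ∎

### C.3 Proof of Theorem 3

Both noise channels preserve $\pi_0$ and contract KL divergence to $\pi_0$ by the factor $1-\lambda$. For the Gaussian channel, this is the entropy decay of the Ornstein–Uhlenbeck semigroup [21].

For tokens, let $\mathcal A$ be the random set of positions that are not replaced. For any input law $\nu$, convexity bounds the output divergence by $\mathbb E\,\mathrm{KL}(\nu_{\mathcal A}\|(\pi_0)_{\mathcal A})$, where the subscript denotes a marginal. Shearer's entropy inequality bounds this by $(1-\lambda)\mathrm{KL}(\nu\|\pi_0)$.

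Let $U_t$ be the code before the noise at step $t$, and put $I_t=I(Z_0;X_t)$. Then $I_1=R$, and

$$
I_{t+1}\le I(Z_0;Z_t)\le\mathbb E\,\mathrm{KL}(P_{Z_t|Z_0}\|\pi_0)\le(1-\lambda)\big(I(Z_0;U_t)+\kappa\big)\le(1-\lambda)(I_t+\kappa).
$$

Thus $I_T\le(1-\lambda)^{T-1}R+\kappa/\lambda\le\varepsilon^2+\kappa/\lambda$. Pinsker's inequality gives $\mathrm{mix}_q(T,1)\le\sqrt{I_T/2}$, which proves the first claim.

For $k\ge2$, let $f_z=d\nu_z/d\mathcal D$. Split $f_z(x)$ according to whether it is at most $\sqrt k$. At each $x$, the average of $k$ independent copies of the small part has variance at most $k^{-1/2}$. The large part has total expected mass $\mathbb P(f_{Z_0}(X_T)>\sqrt k)$. Hence

$$
\mathrm{mix}_q(T,k)\le\tfrac12k^{-1/4}+\mathbb P\big(\log f_{Z_0}(X_T)>\tfrac12\log k\big).
$$

The positive part of $\log f_{Z_0}(X_T)$ has mean at most $I_T+1$. Markov's inequality bounds the display by $(2I_T+3)/\log k$, which is at most $(4+2\kappa/\lambda)/\log k$. ∎

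**Choosing $T$.** If $\gamma(q)\le1/2$, then Eq. (5) and the Gaussian maximum-entropy bound give $R\le d\log(eB)$. So $T$ can be chosen without knowing $R$.

For the Lipschitz example in Section 4.1, $X_{t+1}$ equals $g(Z_t)$ plus standard Gaussian noise. Fact (F5) and data processing give $I_{t+1}\le\frac{\Lambda^2}{1+\Lambda^2}I_t$. The stated mixing time follows from Pinsker's inequality.

## D Proofs for Section 5

Each family is indexed by a table $\theta$ of signs, which we draw uniformly. Let $S$ be the training set and $X$ a fresh point. The posterior predictive density minimizes the Bayes risk for KL loss. Hence every estimator satisfies

$$
\max_\theta\mathbb E\,\mathrm{KL}(\mathcal D_\theta\|\hat p)\ge I(\theta;X|S).\tag{14}
$$

Let $\iota(t)$ be the MI between a uniform sign $\theta_0$ and $\sqrt t\,\theta_0+\xi$, where $\xi\sim\mathcal N(0,1)$. This function is concave and strictly increasing [23].

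### D.1 Proof of Theorem 4

Put $\alpha^2=\min\{1,K/n\}$, and let $\theta_z\in\{\pm1\}^{d-b}$ for each $z\in\{\pm1\}^b$. Generate $X=(u,v)$ as follows. Draw $z$ uniformly. Draw $u$ from $\mathcal N(Az,I_b)$ conditioned on $\mathrm{sign}(u)=z$. Independently draw $v\sim\mathcal N(\alpha\theta_z,I_{d-b})$.

The encoder recovers $z$, so $P_Z$ is uniform. Each coordinate has second moment at most $2A^2+2$. Let $\Phi$ be the standard normal distribution function. Using the decoder $z\mapsto(Az,\alpha\theta_z)$ shows that

$$
d\gamma(q)\le-b\log\Phi(A)\le b\,e^{-A^2/2}.
$$

Let $N$ be the number of training points that share the test point's code. The entries of $\theta_z$ are independent, and the sum of the observations is sufficient for each entry. Therefore

$$
I(\theta;X|S)\ge(d-b)\,\mathbb E\big[\iota((N+1)\alpha^2)-\iota(N\alpha^2)\big].
$$

Since $\mathbb EN=n/K$, we have $N\alpha^2\le2$ with probability at least $1/2$. On this event, concavity bounds the bracket below by $\alpha^2(\iota(3)-\iota(2))$. Eq. (14) completes the proof. ∎

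### D.2 Proof of Theorem 5

**Construction.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For a table with entries $\theta_z\in\{\pm1\}^b$, define

$$
f(u)=\sum_{z\in\{\pm1\}^b}\theta_z\prod_{i=1}^b\psi(bz_iu_i),\qquad u\in\mathbb R^b .
$$

The summands live on different orthants. Each coordinate of $f$ is therefore bounded by $1$, its first partial derivatives by $Cb$, and its second partial derivatives by $Cb^2$.

Let $W=(u,f(u)+w)$, where $u,w$ are independent standard Gaussians in $\mathbb R^b$. The vector $X$ consists of $d/(2b)$ independent blocks of the form $\sqrt s\,W$, each with its own table. Then $\mathbb E\|X\|^2\le2sd$.

**Mixing.** The law of $X$ is a $\Lambda$-Lipschitz image of a standard Gaussian, with $\Lambda^2\le Csb^4$. Since $Z_t$ is $X_t$ plus standard Gaussian noise, (F5) gives

$$
I(Z_0;X_{t+1})\le I(Z_0;Z_t)\le\frac{\Lambda^2}{1+\Lambda^2}\,I(Z_0;X_t).
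$$

Moreover, $I(Z_0;X_1)\le\frac d2\log(1+2s)\le ds$. Pinsker's inequality gives the stated bound on $\mathrm{mix}_q(T,1)$.

**Score deficit.** Here $\nabla_x\log p(x|z)=\nabla\log p(x)+z-x$. By (F1), $g(Z)-Z=\mathbb E[\nabla\log p(X)|Z]$. Thus

$$
d\gamma_{\rm s}(q)=\mathbb E\big\|\nabla\log p(X)-\mathbb E[\nabla\log p(X)|Z]\big\|^2\le\mathbb E\|\nabla\log p(X)-\nabla\log p(Z)\|^2 .
$$

Write $J_f$ for the Jacobian of $f$. The score of $W$ is

$$
\Psi(u,v)=\big(-u+J_f(u)^\top(v-f(u)),\ f(u)-v\big).
$$

By the derivative bounds above, the Jacobian of $\Psi$ has operator norm at most $Cb^4(1+\|v\|)$. With $\xi\sim\mathcal N(0,I_{2b})$, each block contributes at most

$$
\frac1s\,\mathbb E\|\Psi(W)-\Psi(W+\xi/\sqrt s)\|^2\le\frac{Cb^8}{s^2}\,\mathbb E\big[(1+\|W\|+\|\xi\|)^2\|\xi\|^2\big]\le\frac{Cb^{10}}{s^2}.
$$

Summing over the blocks gives $\gamma_{\rm s}(q)\le Cb^9/s^2$.

**Risk.** Consider one block of the test point. With probability at least $(1-0.8/b)^b\ge1/5$, every $|u_i|$ is at least $1/b$. In that case, $f(u)=\theta_{\mathrm{sign}(u)}$.

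There are at most $2^{b-1}$ training points. Conditionally on $u$, with probability at least $1/2$, none of them lies in the same orthant in this block. Then $\theta_{\mathrm{sign}(u)}$ remains uniform given $S$.

On both events, the block reveals $b\,\iota(1)$ nats about its table. The blocks and their tables are independent, so

$$
I(\theta;X|S)\ge\frac d{2b}\cdot\frac1{10}\cdot b\,\iota(1)=\frac{\iota(1)}{20}\,d .
$$

Eq. (14) completes the proof. ∎
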